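# Damped Newton Iterations for Piecewise Linear Systems: Almost Sure Termination and the Size of the Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Keywords:** Piecewise linear systems, non-smooth Newton method, Armijo line search, finite termination, Hausdorff dimension, P-matrix

## Abstract

The damped Newton method PLS-DN solves a piecewise linear system in finitely many steps if its step sizes stay bounded away from zero. We ask how large the set of problems is on which they do not. For a positive-definite coefficient matrix, we prove that PLS-DN terminates for almost every right-hand side, whatever the starting point and line search parameters. The exceptional set can be fractal, and we determine its worst-case Hausdorff dimension in terms of expansions in a non-integer base. We also find the exact backtracking factor above which there are no exceptions. Both conclusions fail for P-matrices: for every choice of parameters, the method converges to a non-solution on an open set of four-dimensional problems. The positive results give termination guarantees for box constrained least squares, elitist Lasso and primal support vector machines.

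## 1 Introduction

Yuan & Yan (2012) proposed the damped Newton method PLS-DN for the *piecewise linear systems*

$$F(x):=x+(T-I)\max\{l,\min\{u,x\}\}-b=0,\tag{1}$$

where $T\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$ and $-\infty\le l_i<u_i\le\infty$. Their global convergence theorem assumes that the step sizes satisfy $\liminf t_k>0$. They support this assumption by experiments, and their finite termination result (Corollary 2) depends on it.

The assumption concerns the output of the algorithm and cannot be checked beforehand. In this paper we ask whether it can fail when (1) has a unique solution, and if so, for how many problems. All arithmetic is exact.

### 1.1 Notation and Definitions

We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean and spectral norms, $\alpha^\pm=\max\{\pm\alpha,0\}$, and $\dim$ for Hausdorff dimension. A matrix is *non-degenerate* if its principal minors are non-zero, and a *P-matrix* if they are positive. The matrix $T$ is non-degenerate throughout.

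The finite numbers among $l_i,u_i$ are the *breakpoints* of coordinate $i$. A vector is *non-degenerate* if none of its coordinates is at a breakpoint. The connected components of the set of such vectors are the *cells*. The *free set* of a cell $C$ is $J=\{i:l_i<x_i<u_i\text{ on }C\}$.

Let $D_J$ be the diagonal projection onto the coordinates in $J$, and let $M_J=I+(T-I)D_J$. Then $\det M_J=\det T_{JJ}\neq0$, and on the closure $\bar C$ we have

$$F(x)=M_J(x-z_C),\qquad z_C=M_J^{-1}b+(\text{a vector independent of }b).\tag{2}$$

The map $F$ is Lipschitz with constant $L=1+\|T-I\|$. We study Algorithm 2 of Yuan & Yan (2012), which takes the following form in our notation.

**Algorithm 1 (PLS-DN).** Choose $\theta,\sigma\in(0,1)$ and a non-degenerate $x^0$. For $k=0,1,\dots$:

- **(S.1)** Set $\Delta^k=z_C-x^k$, where $C$ is the cell of $x^k$.
- **(S.2)** Let $t_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ with
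$$\|F(x^k+t\Delta^k)\|^2\le(1-\sigma t)\|F(x^k)\|^2.\tag{3}$$
- **(S.3)** Set $\tilde x^{k+1}=x^k+t_k\Delta^k$, and stop if this solves (1). Otherwise obtain a non-degenerate $x^{k+1}$ by adding $\delta_k$ to each coordinate of $\tilde x^{k+1}$ that is at a breakpoint, where
$$0<\delta_k\le\frac{(1-\sqrt{1-\sigma t_k})\,\|F(x^k)\|}{2L\sqrt d}.\tag{4}$$

A number $t\in(0,1]$ is *accepted* if (3) holds and *rejected* otherwise. A *run* is a sequence generated with any admissible perturbations $\delta_k$. By (3) and (4),

$$\|F(x^{k+1})\|\le\tfrac12\big(1+\sqrt{1-\sigma t_k}\big)\|F(x^k)\|\le(1-\sigma t_k/4)\|F(x^k)\|.\tag{5}$$

Our positive results use the following assumption.

**(A)** $T$ is non-degenerate, and there is a positive diagonal matrix $\Lambda$ with $y'\Lambda Ty\ge0$ for all $y$.

Such a matrix is a P-matrix. Assumption (A) covers all positive-definite matrices, symmetric or not. It also covers the non-singular M-matrices (Horn & Johnson, 1991, Section 2.5) and all P-matrices of order at most two.

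### 1.2 A Motivating Example

Take $\theta=0.8$ and $\sigma=0.01$, the values used by Yuan & Yan (2012). Consider the non-negative least squares problem given by $l=0$, $u=\infty$ and

$$T=\begin{pmatrix}1&10\\10&101\end{pmatrix},\qquad b=\begin{pmatrix}1\\\beta\end{pmatrix},\qquad\beta=10\Big(1-\prod_{k\ge1}(1-\theta^{11k})\Big)\approx0.93 .$$

Its unique solution is $x=(1,\beta-10)'$. However, from every $x^0<0$ with $\|x^0\|\ge112$, PLS-DN takes the steps $t_k=\theta^{11k}$ and converges to $(1+10\beta-\beta^2,0)'\approx(9.5,0)'$. We verify this in Section 2.1.

The step sizes spell out an expansion of the distance to a breakpoint, which is never reached. Under (A), every infinite run without perturbations turns out to end in this way.

### 1.3 Existing Convergence Results

The undamped iteration terminates under M-matrix assumptions (Brugnano & Casulli, 2008). It can cycle for P-matrices (Ben Gharbia & Gilbert, 2012), and even for symmetric positive-definite matrices (Armijo et al., 2023).

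The classical theory of damped non-smooth Newton methods needs hypotheses on the step sizes or on the accumulation points (Pang, 1990; Harker & Pang, 1990; Qi, 1993). Fischer & Kanzow (1996) derive finite termination from convergence to a solution. It is well recognized that kinks can obstruct a line search. Known remedies change the algorithm: they step across a kink (Harker & Pang, 1990; see Dussault et al., 2019), search along a piecewise linear path (Ralph, 1994), or modify the direction (Dussault et al., 2023).

Asl & Overton (2020) showed that the gradient method with an Armijo–Wolfe search can converge to a non-optimal kink of a model function, under an explicit condition on the Armijo parameter. We know of no earlier result on the measure or dimension of the set where a damped Newton method for (1) fails.

### 1.4 Our Contribution

We analyze PLS-DN as it stands, with no hypothesis on its iterates. Under (A), we prove three results.

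- An iteration with summable step sizes changes cell only finitely often (Theorem 1).
- All runs terminate if and only if $\theta$ exceeds an explicit number $\theta_*<1$ (Theorem 2).
- For every $\theta$ and $x^0$, the right-hand sides with an infinite run form a set of dimension less than $d$. Our bound is attained whenever it exceeds $d-1$ (Theorem 3).

Theorem 4 shows that the last two results fail for P-matrices, on an open set of problems.

Section 2 collects the tools, Section 3 contains the main results, and Section 4 applies them to learning problems. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Mathematical Background

### 2.1 The Line Search

For index sets $J,J'$, define

$$\mu_{JJ'}=\min_{\|r\|=1}r'M_{J'}M_J^{-1}r,\qquad a_{JJ'}=\begin{cases}\dfrac{\sigma/2-\mu_{JJ'}}{1-\mu_{JJ'}}&\text{if }\mu_{JJ'}<\sigma/2,\\[2mm]0&\text{otherwise.}\end{cases}$$

For $a\in(0,1]$ we then have

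$$a+(1-a)\mu_{JJ'}>\sigma/2\iff a>a_{JJ'}.\tag{6}$$

**Definition 1 (Critical factors).** *Let $\theta_*=\max_{J,J'}a_{JJ'}$. Let $\theta_\circ$ be the same maximum over pairs that differ in exactly one index.*

Thus $0\le\theta_\circ\le\theta_*<1$. We also put $R=\max_{J,J'}\|M_{J'}M_J^{-1}\|$.

In the next two lemmas, $x$ lies in a cell $C$ with free set $J$, $r=F(x)\ne0$, $\Delta=z_C-x$, and

$$\psi(t)=-r'\big(F(x+t\Delta)-r\big)/\|r\|^2 .$$

**Lemma 1.** *Let $t\in(0,1]$.*

*(a) If $x+t\Delta\in\bar C$, then $F(x+t\Delta)=(1-t)r$, $\psi(t)=t$, and $t$ is accepted.*

*(b) While $x+t\Delta$ moves through a cell with free set $J'$, the slope of $\psi$ is $r'M_{J'}M_J^{-1}r/\|r\|^2\ge\mu_{JJ'}$.*

*(c) The step $t$ is rejected if $\psi(t)\le\sigma t/2$, and accepted if $\psi(t)\ge\sigma t/2+R^2t^2/2$.*

*Proof.* Parts (a) and (b) follow from (2), from $\Delta=-M_J^{-1}r$, and from $(1-t)^2<1-\sigma t$. For (c), put $e=F(x+t\Delta)-r$. Then

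$$\|F(x+t\Delta)\|^2=(1-2\psi(t))\|r\|^2+\|e\|^2 .$$

Here $\|e\|\le Rt\|r\|$, and $e\ne0$ whenever $\psi(t)\neq0$. ∎

**Lemma 2.** *Suppose that $x+t\Delta$ lies in $C$ for $0\le t<\tau$, and in one other cell for $\tau<t\le1$. Let $\mu$ be the slope of $\psi$ in the second cell, and let $a\in(0,1)$ satisfy $a+(1-a)\mu\le\sigma/2$. Suppose that $t_0,t_1,\dots\in\{\theta,\theta^2,\dots\}$ satisfy*

$$\tau=1-\prod_{k\ge0}(1-t_k),\qquad\sum_{j\ge k}t_j\le a\,t_k/\theta\quad\text{for all }k.\tag{7}$$

*Then the run from $x$ has step sizes $t_0,t_1,\dots$ and converges to $x+\tau\Delta$ without terminating.*

*Proof.* A step inside $C$ preserves the line of motion and the direction of the residual, and hence $\mu$. After the steps $t_0,\dots,t_{k-1}$, the boundary is reached at step length $\tau_k=1-\prod_{j\ge k}(1-t_j)$. By (7), $t_k<\tau_k\le at_k/\theta$.

So $t_k$ is accepted and stays in $C$. Every $t\in[t_k/\theta,1]$ is rejected, because $\mu<1$ and

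$$\psi(t)=\tau_k+\mu(t-\tau_k)\le t\big(a+(1-a)\mu\big)\le\sigma t/2 .$$

The claim follows by induction. ∎

We can now verify the example of Section 1.2, where $0<\beta<1$. The negative orthant has $z_C=b$, and $F(b)=(10\beta,10+100\beta)'$. Since $\|F(b)\|<111<\sqrt{0.99}\,\|F(x^0)\|$, we get $x^1=b$.

At $b$ we have $\Delta=(100-10\beta,-10)'$, $\tau=\beta/10$, and

$$\mu=1-\frac{100+1010\beta}{\beta^2+(1+10\beta)^2}\le1-\frac{100}{1.01(1+10\beta)}<-8 .$$

As $\theta/(1-\theta^{11})<0.88$, Lemma 2 applies with $a=0.88$ and the steps $\theta^{11},\theta^{22},\dots$.

### 2.2 Expansions in Base $1/\theta$

For $a\in[0,1)$, let $X_a$ be the set of sequences $\omega=(\omega_n)_{n\ge1}$ of non-negative integers such that

$$V_m(\omega):=\sum_{n>m}\omega_n\theta^{n-m}\le a\qquad\text{for all }m\ge0 .$$

Let $N_a(n)$ be the number of their prefixes of length $n$. This is submultiplicative in $n$, so we may define

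$$s(a)=\lim_{n\to\infty}\frac{\log N_a(n)}{n\log(1/\theta)}=\inf_n\frac{\log N_a(n)}{n\log(1/\theta)}.\tag{8}$$

For $a\le\theta$, at most one digit is non-zero, so $s(a)=0$. For $a>\theta$, sufficiently spaced digits can be chosen freely from $\{0,1\}$, so $s(a)>0$. Finally, put

$$\tau(\omega)=1-\prod_{n\ge1}(1-\theta^n)^{\omega_n},\qquad Z_a=\tau(X_a)\subset[0,a].$$

The elements of $X_a$ are the expansions, in the sense of Parry (1960), of the points whose orbit under $x\mapsto x/\theta\bmod1$ avoids $(a,1)$. The link between entropy and dimension for such maps with holes, and its continuity properties, are known (Urbański, 1986; Nilsson, 2007; Kalle et al., 2020). Appendix A.1 proves the version we need.

**Lemma 3.**

*(a) The function $s$ is right-continuous, and $\dim Z_a\le s(a)<1$.*

*(b) If $a>\theta$, then $\sup_{a'<a}\dim\big(Z_{a'}\cap[\theta,1)\big)=s(a)$.*

## 3 Termination of PLS-DN

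### 3.1 The Structure of an Infinite Run

An infinite run might zigzag among several cells while it converges to a common corner. The next theorem excludes this under (A). It does not involve the line search.

**Theorem 1 (No Zigzagging).** *Assume (A). Let $(x^k)$ be an infinite sequence generated by (S.1) and (S.3) with arbitrary $t_k\in(0,1]$, where $\sum t_k<\infty$ and $\sum\delta_k<\infty$. Then $(x^k)$ converges, and all but finitely many of its terms lie in one cell.*

*Proof.* There are finitely many points $z_C$. Hence $(x^k)$ is bounded, has summable increments, and converges to some $p$. Choose $k_0$ so that the following hold for all $k\ge k_0$:

- $t_k<1$;
- $p$ lies in the closure of the cell $C_k$ of $x^k$;
- coordinate $i$ is perturbed only when $\tilde x^{k+1}_i=p_i$.

Let $J_k$ be the free set of $C_k$, and put

$$v^k=z_{C_k}-p,\qquad y^k=D_{J_k}v^k,\qquad w^k=y^k-v^k .$$

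Then $y^k_iw^k_i=0$ for all $i$. By (2), $Ty^k-w^k=M_{J_k}v^k=-F(p)$, which does not depend on $k$. Therefore

$$(y^j)'\Lambda w^k+(y^k)'\Lambda w^j=-(y^j-y^k)'\Lambda T(y^j-y^k)\le0 .\tag{9}$$

Let $P_k=\prod_{j=k_0}^{k-1}(1-t_j)$, which is bounded away from zero. Put $h_k=t_k/P_{k+1}$ and

$$Y=-\sum_{k\ge k_0}h_ky^k,\qquad W=-\sum_{k\ge k_0}h_kw^k .$$

Multiplying (9) by $h_jh_k$ and summing gives

$$Y'\Lambda W\le0.\tag{10}$$

If coordinate $i$ is free for all $k\ge k_0$, or for none, then $Y_iW_i=0$.

Otherwise $p_i$ is a breakpoint. Let $e=1$ if $p_i=l_i$ and $e=-1$ if $p_i=u_i$, and put $\xi_k=e(x^k_i-p_i)/P_k$. Then $\xi_k\ne0$, $\xi_k\to0$, and $i\in J_k$ exactly when $\xi_k>0$. Moreover, $\xi_{k+1}=\xi_k+h_kev_i^k$ unless the right-hand side is zero. In either case, convexity of $\xi\mapsto\xi^\pm$ gives

$$\xi_{k+1}^+\ge\xi_k^++h_key_i^k,\qquad\xi_{k+1}^-\ge\xi_k^-+h_kew^k_i .$$

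Let $m\ge k_0$ be the first index with $\xi_m>0$. Since $y_i^k=0$ for $k_0\le k<m$, summing the first inequality from $m$ gives $eY_i\ge\xi_m>0$. The second inequality gives $eW_i>0$ in the same way. Thus $Y_iW_i>0$.

By (10), no coordinate is of this second kind, so $J_k$ is constant for $k\ge k_0$. Two cells with the same free set and a common boundary point coincide. ∎

Inequality (9) is the usual monotonicity inequality for complementary pairs. Armijo et al. (2023) use an argument of this type to exclude cycles of length two. Here it is summed over all pairs of iterates.

**Corollary 1.** *Assume (A). An infinite run has $\sum t_k<\infty$, eventually stays in one cell, and converges to a point that does not solve (1).*

*Proof.* If $F(z_{C_k})=0$ for some $k$, the full step is accepted and the run stops.

Suppose that $\sum t_k=\infty$. Then $F(x^k)\to0$ by (5). Hence $z_{C_k}-x^k\to0$ by (2), and so $F(z_{C_k})\to0$. As there are finitely many cells, the run stops, a contradiction.

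Thus $\sum t_k<\infty$. By (4) and (5), $\delta_k=O(t_k)$, so Theorem 1 applies. If the limit solved (1), it would equal $z_C$ for the final cell $C$, and again the run would stop. ∎

**Remark 1.** Replace (S.2) by the following rule, in the spirit of Harker & Pang (1990). Take $t=1$ if $F(z_C)=0$, and otherwise take any accepted step that ends in another cell. Such a step exists, because (3) is strict at the boundary of $C$. The proof of Corollary 1 shows that under (A) this variant always terminates.

### 3.2 The Critical Backtracking Factor

**Theorem 2 (Exact Threshold).** *Assume (A). Every run terminates, for all $b,l,u$ and $x^0$, if and only if $\theta>\theta_*$.*

*Proof.* Let $\theta>\theta_*$, and suppose that a run is infinite. By Corollary 1 it eventually stays in a cell $C$, and $t_k,\delta_k\to0$. Hence $\tilde x^{k+1}\in\bar C$ for large $k$. For $t=t_k/\theta$, Lemma 1(a,b) gives

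$$\psi(t)\ge t\Big(\theta+(1-\theta)\min_{J,J'}\mu_{JJ'}\Big).$$

The bracket exceeds $\sigma/2$ by (6). By Lemma 1(c), $t$ is accepted for large $k$, which contradicts the choice of $t_k$. The converse is proved in Appendix A.2. ∎

### 3.3 The Exceptional Set

Below the threshold, failure forces a numerical coincidence.

**Lemma 4.** *Assume (A). Consider an infinite run without perturbations, with final cell $C$ and limit $p$. Let $B$ be the set of $i$ for which $p_i$ is a breakpoint. Then $B\ne\emptyset$, and for large $k$,*

$$p=x^k+\tau_k(z_C-x^k),\qquad\tau_k=1-\prod_{j\ge k}(1-t_j)\in(0,1).\tag{11}$$

*If $a\in(\theta_*,1)$, or if $|B|=1$ and $a\in(\theta_\circ,1)$, then $\tau_k\in Z_a$ for all large $k$.*

*Proof.* Formula (11) follows from $z_C-x^{k+1}=(1-t_k)(z_C-x^k)$.

For large $k$, the step $t=t_k/\theta$ is rejected and its trial point is close to $p$. By Lemma 1(a), $B\neq\emptyset$ and $t>\tau_k$. Just beyond $p$, the line of motion lies in a cell whose free set $J'$ differs from the free set $J$ of $C$ exactly on $B$. Lemma 1(b,c) gives

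$$\tau_k+(t-\tau_k)\mu_{JJ'}<\sigma t/2+R^2t^2/2 .$$

By (6), $\limsup\theta\tau_k/t_k\le a_{JJ'}<a$. Also $\sum_{j\ge k}t_j\le-\log(1-\tau_k)=(1+o(1))\tau_k$. Hence there is a $k_1$ such that

$$\sum_{j\ge k}t_j\le at_k/\theta\qquad(k\ge k_1).$$

In particular $t_{k+1}<t_k/\theta$, so these powers of $\theta$ are non-increasing.

Fix $k\ge k_1$, and let $\omega_n$ count the $j\ge k$ with $t_j=\theta^n$. Applying the last display at the first $j\ge k$ with $t_j\le\theta^{m+1}$ gives $V_m(\omega)\le a$. Thus $\tau_k=\tau(\omega)\in Z_a$. ∎

Fix $T,l,u,\theta,\sigma$ and a non-degenerate $x^0$. Let $E$ be the set of $b$ for which some run is infinite.

**Theorem 3 (Dimension of the Exceptional Set).** *Assume (A).*

*(a) We have*
$$\dim E\le d-1+s(\theta_\circ)<d .$$
*In particular, PLS-DN terminates for Lebesgue almost every $b$.*

*(b) If $\theta<\theta_\circ$, then for $l=0$, $u=\infty$ and a suitable $x^0$,*
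$$\dim E=d-1+s(\theta_\circ)>d-1 .$$

*Proof.* We prove (a) here and (b) in Appendix A.3.

There are countably many finite lists of cells and step sizes. For a fixed list of length $k\ge1$, the recursion $x^{j+1}=(1-t_j)x^j+t_jz_{C_j}$ makes $x^k$ an affine function of $b$. The entry $(M_J^{-1})_{ii}$ equals $1$ if $i\notin J$, and is a ratio of principal minors of $T$ if $i\in J$. Therefore

$$\partial z_{C,i}/\partial b_i>0,\qquad\partial x_i^k/\partial b_i>0.\tag{12}$$

The first perturbation in a run occurs when one of the functions $x^k_i(b)$ equals a breakpoint. By (12), this confines $b$ to countably many hyperplanes. So consider an infinite run without perturbations, and fix $a\in(\theta_\circ,1)$.

Apply Lemma 4 with $k$ large. There are countably many choices for the list, the cell $C$, the set $B$ and the breakpoints $p_i$, $i\in B$. We may therefore fix them. Define the affine functions

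$$f_i(b)=x_i^k(b)-p_i,\qquad g_i(b)=z_{C,i}(b)-p_i\qquad(i\in B).$$

By (11), at the right-hand side in question,

$$f_i/g_i=-\tau_k/(1-\tau_k)<0\qquad(i\in B).\tag{13}$$

Suppose that $B$ contains distinct $i,j$. Then $b$ is a zero of the polynomial $f_ig_j-f_jg_i$. The gradients of $g_i$ and $g_j$ are independent. If the polynomial vanished identically, $f_i$ would therefore be a constant multiple of $g_i$. The constant would be positive by (12) and negative by (13). So the polynomial is non-zero, and its zero set has dimension at most $d-1$.

Suppose that $B=\{i\}$. Then $f_i/(f_i-g_i)=\tau_k\in Z_a$. On the open set $\{f_ig_i<0\}$, (12) gives

$$\frac{\partial}{\partial b_i}\,\frac{f_i}{f_i-g_i}=\frac{f_i\,\partial_ig_i-g_i\,\partial_if_i}{(f_i-g_i)^2}\ne0 .$$

The preimage of $Z_a$ is thus locally diffeomorphic to a subset of $\mathbb R^{d-1}\times Z_a$.

By Lemma 3(a), $\dim E\le d-1+s(a)$. Letting $a\downarrow\theta_\circ$ completes the proof. ∎

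**Remark 2.** It matters that the generic quantity is $b$. The example of Section 1.2 fails on an open set of starting points, because a full step sends them all to the same iterate.

### 3.4 Failure on an Open Set for P-Matrices

For a P-matrix, (1) has exactly one solution and every Newton step is defined. One might therefore expect Theorems 2 and 3 to extend to this class. Neither does.

**Theorem 4 (Robust Failure).** *Let $\sigma\in(0,1)$, $\theta_0\in(0,1)$ and $\theta_1\in[\theta_0,1]$, with $1/\theta_0<1+1/\theta_1$. Let $d=4$, $l=0$ and $u=\infty$. There is a non-empty open set of triples $(T,b,x^0)$, with $T$ a P-matrix, that has the following property. For every $\theta\in[\theta_0,\theta_1]$ with $\theta<1$, every run is infinite and converges to a point that does not solve (1).*

The proof is in Appendix A.4. Taking $\theta_0=\theta_1$ covers any given parameters. Taking $\theta_0=0.51$ and $\theta_1=1$ gives a single open set of problems on which PLS-DN fails for all $\theta\in[0.51,1)$.

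## 4 Applications to Learning Problems

We now revisit the three models of Yuan & Yan (2012). In each, $y'Ty\ge\alpha\|y\|^2$ for some $\alpha>0$, so (A) holds.

There is a simple sufficient condition for $\theta>\theta_*$. Put $\ell=\|T-I\|$. If $M_Jv=r$ and $y=D_Jv$, then $y'Ty=y'r$ and $v=r-(T-I)y$. Hence $\|M_J^{-1}\|\le1+\ell/\alpha$. Since $M_{J'}M_J^{-1}=I+(T-I)(D_{J'}-D_J)M_J^{-1}$, Theorem 2 shows that every run terminates if

$$(1-\theta)\,\ell\,(1+\ell/\alpha)<1-\sigma/2.\tag{14}$$

The almost-everywhere statements below hold for all $\theta$ and $\sigma$.

### 4.1 App-I: Box Constrained Least Squares

Here $T=AA'$ and $b=Ay$, where $A$ has full row rank and $y$ is the response vector. The preimage of a null set under a surjective linear map is null. By Theorem 3, if $y$ has a density, then PLS-DN terminates with probability one from any fixed non-degenerate starting point.

### 4.2 App-II: Elitist Lasso

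The proximity operator at $z$ leads to $T=I+\lambda Q$ and $b=|z|$, where $Q$ is positive-semidefinite for any pattern of group overlaps. By Theorem 3, PLS-DN terminates for almost every $z$ from any fixed non-degenerate starting point. Condition (14), with $\alpha=1$ and $\ell=\lambda\|Q\|$, covers all $z$ at once. It therefore covers every call made by an outer proximal method with this $\lambda$.

### 4.3 App-III: Support Vector Machines in Primal

Here $l=0$, $u=\infty$ and $T=I+\lambda^{-1}G$, where $G$ is the positive-semidefinite kernel matrix with rows and columns multiplied by the labels. The right-hand side is fixed at $b=\mathbf 1$, so we vary the regularization parameter instead.

**Proposition 1.** *For every training set and kernel, PLS-DN started at $x^0=\mathbf 1$, the zero classifier, terminates for almost every $\lambda>0$.*

*Proof.* For a fixed list of cells and step sizes, $x^k$ and $z_C$ are rational functions of $\lambda$. Both tend to $\mathbf 1$ as $\lambda\to\infty$. Hence perturbations occur for only countably many $\lambda$.

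For any other infinite run, Lemma 4 gives $i$, $k$, $C$ and a rational $a<1$ such that $x_i^k/z_{C,i}$ is negative and lies in the null set $\{-\tau/(1-\tau):\tau\in Z_a\}$. This rational function tends to $1$, so it is not constant. Its preimage of a null set is therefore null. A countable union completes the proof. ∎

## 5 Conclusion

Under (A), PLS-DN can fail only by approaching the boundary of a single cell forever. This is impossible exactly when $\theta>\theta_*$. For every $\theta$, it is confined to a set of right-hand sides of dimension less than $d$. For P-matrices of order four, failure can persist under all small changes of the data.

We have not decided whether such robust failure occurs in order three. Our termination results also give no bound on the number of iterations.

## Appendix

## A Technical Proofs

### A.1 Proof of Lemma 3

Let $\varphi(t)=-\log(1-t)$ and $\Phi(\omega)=\sum_n\omega_n\varphi(\theta^n)$, so that $\tau=1-e^{-\Phi}$. The ratio $\varphi(t)/t$ increases in $t$ and lies between $1$ and $1/(1-t)$. If two elements $\omega,\bar\omega$ of $X_a$ first differ at position $n$, it follows that

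$$(1-a)\theta^n\le|\Phi(\omega)-\Phi(\bar\omega)|\le\theta^{n-1}/(1-\theta).\tag{A.1}$$

For the lower bound, position $n$ contributes at least $\varphi(\theta^n)$, and the later positions cancel at most $a\varphi(\theta^n)$. Since $\Phi$ is bounded, $\tau$ satisfies the same bounds up to constant factors.

*Part (a).* By (A.1), $Z_a$ is covered by $N_a(n)$ intervals of length $O(\theta^n)$. Hence $\dim Z_a\le s(a)$.

All digits are at most $1/\theta$, so finitely many words of length $n$ can occur. Thus $N_{a'}(n)=N_a(n)$ for $a'$ slightly larger than $a$. The infimum in (8) now gives right-continuity.

Choose $q\in(\theta,1)$ with $\bar a:=a+\theta^{-1}\sum_{n\ge1}(q^n-\theta^n)<1$. Then $\sum_{n>m}\omega_nq^{n-m}\le\bar a$ for all $\omega\in X_a$ and all $m$. For distinct prefixes of length $n$, the numbers $\sum_{j\le n}\omega_jq^j\in[0,1]$ are therefore at least $(1-\bar a)q^n$ apart. So $N_a(n)=O(q^{-n})$, and $s(a)\le\log q/\log\theta<1$.

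*Part (b).* The upper bound follows from (a). For the lower bound, take each non-zero prefix of length $n$ in $X_a$ and lower its last non-zero digit by one. This produces a set $\mathcal W_n$ of at least $(N_a(n)-1)/n$ words. Put $a'=a-(1-a)\theta^n$.

We claim that $w\omega\in X_{a'}$ whenever $w\in\mathcal W_n$ and $\omega\in X_{a'}$. The conditions with $m\ge n$ are inherited from $\omega$, so let $m<n$. If the lowered digit has position greater than $m$, then

$$V_m(w\omega)\le a-\theta^{n-m}+\theta^{n-m}a'\le a'.$$

Otherwise $V_m(w\omega)\le\theta^{n-m}a'$. This proves the claim. By induction and passage to the limit, all infinite concatenations of words from $\mathcal W_n$ lie in $X_{a'}$.

Fix $m_0$ with $\theta+\theta^{m_0}<a$. For large $n$, we may prepend a digit $1$ followed by $m_0-1$ zeros and remain in $X_{a'}$. The resulting sequences have $\tau\ge\theta$. Give them the uniform product measure. By (A.1) and the mass distribution principle (Falconer, 2003, Chapter 4),

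$$\dim\big(Z_{a'}\cap[\theta,1)\big)\ge\frac{\log|\mathcal W_n|}{n\log(1/\theta)} .$$

The right-hand side tends to $s(a)$. ∎

### A.2 Proof of Necessity in Theorem 2

Let $\theta\le\theta_*$. Choose $J,J'$ and a unit vector $r$ such that $\mu=r'M_{J'}M_J^{-1}r$ satisfies $\theta+(1-\theta)\mu\le\sigma/2$. Put $v=-M_J^{-1}r$.

We may assume that $J$ and $J'$ agree wherever $v_i=0$, since this does not affect $M_{J'}v$. Let $B$ be the set on which they differ. It is non-empty because $\mu\ne1$. Fix $H>\|v\|$, and choose the box as follows.

- For $i\in B$, let $[l_i,u_i]$ be the half-line with endpoint $0$ that contains $-v_i$ if $i\in J$, and $v_i$ if $i\in J'$.
- For $i\notin B$, let it be $[-H,H]$ if $i\in J$, and $[H,H+1]$ otherwise.

Choose $b$ so that $F(0)=r$. The points $\zeta v$ with $-1\le\zeta<0$ lie in a cell $C$ with free set $J$ and $z_C=v$. Those with $0<\zeta\le1$ lie in a cell with free set $J'$.

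For $0<\tau<1/2$, let $x(\tau)=-\tau v/(1-\tau)$. From this point the boundary is reached at step length $\tau$, and $\psi(t)=\tau+\mu(t-\tau)$ for $\tau\le t\le1$.

If $\tau=\theta^m<1/2$, then Lemma 1(c) rejects each of $1,\theta,\dots,\theta^{m-1}$. Rejection is a strict inequality. It therefore persists for $\theta^m\le\tau\le\theta^m+\eta_m<1/2$, for some $\eta_m>0$.

Choose $m_0<m_1<\cdots$ with $\theta^{m_0}<1/2$ and $\sum_{j>k}\theta^{m_j}\le\eta_{m_k}$ for all $k$. Put $\tau_k=1-\prod_{j\ge k}(1-\theta^{m_j})$. Then $\theta^{m_k}<\tau_k\le\theta^{m_k}+\eta_{m_k}$. The algorithm therefore takes the step $\theta^{m_k}$ from $x(\tau_k)$ and arrives at $x(\tau_{k+1})$. The run from $x(\tau_0)$ is infinite. ∎

### A.3 Proof of Theorem 3(b)

Choose $J,J'$ that differ only in the index $i$ and have $a_{JJ'}=\theta_\circ$. The function

$$\mu(v)=(M_Jv)'(M_{J'}v)/\|M_Jv\|^2$$

is invariant under non-zero scaling. It attains its minimum $\mu_{JJ'}<1$ at some $v^*$. We have $v_i^*\ne0$, since otherwise $\mu(v^*)=1$.

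Let $e_j=1$ for $j\in J$ and $e_j=-1$ otherwise, and normalize $v_i^*=-e_i$. Take $H>(\|v^*\|+1)/\theta$. Put $x_i^0=e_i$, and $x^0_j=He_j$ for $j\neq i$.

For $v$ with $v_i=-e_i$ and $\|v-v^*\|<1$, and for $\tau\in[\theta,1)$, define

$$b(v,\tau)=M_J(x^0+v/\tau).$$

With this right-hand side, $\Delta^0=v/\tau$. The Newton segment crosses only the breakpoint $x_i=0$, at step length $\tau$. Beyond it, $\psi$ has slope $\mu(v)$.

Let $0<a<\theta_\circ$. By continuity, $a+(1-a)\mu(v)\le\sigma/2$ for all $v$ in some $(d-1)$-dimensional ball $U$ about $v^*$ in the hyperplane $v_i=-e_i$.

All but countably many $\tau\in Z_a\cap[\theta,1)$ equal $\tau(\omega)$ for some $\omega\in X_a$ with infinitely many non-zero digits. List each $\theta^n$ with multiplicity $\omega_n$, in non-increasing order. The resulting sequence satisfies (7). By Lemma 2, $b(v,\tau)\in E$ for all $v\in U$.

The map $(v,\tau)\mapsto b(v,\tau)$ is a diffeomorphism onto its image. Hence

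$$\dim E\ge d-1+\dim\big(Z_a\cap[\theta,1)\big).$$

The point $x^0$ does not depend on $a$, so Lemma 3(b) completes the proof. ∎

### A.4 Proof of Theorem 4

Choose $\kappa,\rho>1$ with

$$\theta_0\kappa>1,\qquad\rho\kappa-1<1/\theta_1,\tag{A.2}$$

and put $c=\kappa/(\kappa-1)$. Let $\varepsilon>0$ be sufficiently small. Constants in $O(\cdot)$ depend only on $\theta_0,\theta_1,\kappa,\rho$. We write $\simeq$ for equality up to a factor $1+O(\varepsilon)$ in each component.

**Step 1: The data.** Define

$$T^\circ=\begin{pmatrix}\varepsilon^4&0&1&0\\\rho&\varepsilon^{-2}&0&0\\0&\varepsilon^{-2}&\varepsilon^2&0\\q_1&q_2&q_3&1\end{pmatrix},\qquad b^\circ=-\begin{pmatrix}\varepsilon^2\\1\\\varepsilon^2\\H+1\end{pmatrix},\qquad p=\begin{pmatrix}0\\0\\0\\-H\end{pmatrix},$$

where $q_1,q_2,q_3$ and $H>0$ are chosen below. The leading $3\times3$ block has the cyclic zero pattern used by Ben Gharbia & Gilbert (2012). Its proper principal submatrices are triangular with positive diagonal, and its determinant is $\varepsilon^4+\rho\varepsilon^{-2}$. So $T^\circ$ is a P-matrix.

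For these data, $F(p)=(\varepsilon^2,1,\varepsilon^2,1)'$. Put

$$w(x)=\frac{(T-I)'F(x)}{(1-\sigma/2)\|F(x)\|^2}.$$

Since $F_4(p)=1$, we can choose the $q_i$, independently of $H$, so that $(w_1,w_2,w_3)(p)=(\varepsilon,\varepsilon^{-1},c)$.

We use four cells, all with $x_4<0$. Solving $M_Jz_C=b^\circ$ gives the middle column of the following table.

| Signs of $x_1,x_2,x_3$ | First three entries of $z_C$ | $(\Delta_1,\Delta_2,\Delta_3)\simeq$ |
|---|---|---|
| $(-,+,-)$ | $(-\varepsilon^2,\ -\varepsilon^2,\ 1-\varepsilon^2)$ | $(-\varepsilon^2,\ -\varepsilon^2,\ 1)$ |
| $(-,-,+)$ | $(1-\varepsilon^2,\ -1,\ -1)$ | $(1,\ -1,\ -1)$ |
| $(+,-,-)$ | $(-\varepsilon^{-2},\ \rho\varepsilon^{-2}-1,\ -\varepsilon^2)$ | $(-\varepsilon^{-2},\ \rho\varepsilon^{-2},\ -\varepsilon^2)$ |
| $(+,+,-)$ | $(-\varepsilon^{-2},\ \rho-\varepsilon^2,\ 1-\varepsilon^2-\rho\varepsilon^{-2})$ | $(-\varepsilon^{-2},\ \rho,\ -\rho\varepsilon^{-2})$ |

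Take $H$ so large that $z_{C,4}<0$ for these four cells.

With $\varepsilon$ fixed, choose a neighborhood $\mathcal U$ of $(T^\circ,b^\circ)$ and a ball $\mathcal V\subset\{x_4<0\}$ about $p$. Make them so small that the following hold throughout:

- $T$ is a P-matrix, $L\ge\varepsilon^{-2}$, and $R$ and the points $z_C$ are bounded;
- $1\le\|F(x)\|\le2$ and $(w_1,w_2,w_3)\simeq(\varepsilon,\varepsilon^{-1},c)$;
- in the four cells, $z_{C,4}<0$ and the last column of the table is valid.

By (4), a perturbation after a step $t$ from $\mathcal V$ is at most $\varepsilon^2t$.

Define the overshoot $o_i(t)=|x_i+t\Delta_i|$ if coordinate $i$ changes sign, and $o_i(t)=0$ otherwise. Then $o_4=0$ and

$$F(x+t\Delta)=(1-t)F(x)+(T-I)o(t).$$

Hence $\psi(t)=t-(1-\sigma/2)\,w'o(t)$. By Lemma 1(c), there is a $\bar t\in(0,1)$, uniform on $\mathcal U\times\mathcal V$, such that

$$\begin{aligned}w'o(t)\ge t&\ \Longrightarrow\ t\text{ is rejected},\\ w'o(t)\le(1-\varepsilon)t\ \text{ and }\ t\le\bar t&\ \Longrightarrow\ t\text{ is accepted}.\end{aligned}\tag{A.3}$$

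**Step 2: One round.** Consider the open set

$$\Omega=\{x:\ x_3<0,\quad0<-x_1<2\varepsilon|x_3|,\quad0<x_2<\varepsilon^2|x_3|\}.$$

Start at $x\in\Omega\cap\mathcal V$, with $\beta=|x_3|$ small compared with $\bar t$. Assume for now that the iterates stay in $\mathcal V$. We follow the run through the four cells.

*Cell $(-,+,-)$.* Here $o_1=0$ and $w_2o_2=O(\varepsilon)t$, so

$$w'o(t)/t=c\,(1-\beta/t)^++O(\varepsilon).$$

The main term is non-decreasing in $t/\beta$ and passes through $1$, with positive slope, at $t/\beta=\kappa$. By (A.3), steps above $(\kappa+O(\varepsilon))\beta$ are rejected and steps below $(\kappa-O(\varepsilon))\beta$ are accepted. The chosen step $f$ therefore satisfies

$$(\theta_0\kappa-O(\varepsilon))\beta\le f\le(\kappa+O(\varepsilon))\beta.\tag{A.4}$$

Since $\theta_0\kappa>1$ and $x_2<\varepsilon^2\beta$, both $x_2$ and $x_3$ change sign. The new point has signs $(-,-,+)$. Its first two coordinates are $O(\varepsilon)\beta$, and its third is

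$$\hat\beta=f-\beta+O(\varepsilon)\beta.\tag{A.5}$$

*Cell $(-,-,+)$.* Here $w_1o_1=O(\varepsilon)t$ and $o_2=0$. The same argument shows that the chosen step $g$ satisfies

$$(\theta_0\kappa-O(\varepsilon))\hat\beta\le g\le(\kappa+O(\varepsilon))\hat\beta.\tag{A.6}$$

By (A.4)–(A.6), each of $f$, $\hat\beta$, $g$ and $g-\hat\beta$ lies between two positive constant multiples of $\beta$. The new point has

$$(x_1,x_2,x_3)=\big(g,\,-g,\,-(g-\hat\beta)\big)+O(\varepsilon)\beta,$$

so its signs are $(+,-,-)$.

*Cell $(+,-,-)$.* The run may take several steps here. By (A.3), an accepted step $t$ has $o_2<2\varepsilon t$. Also $\Delta_2t\le|x_2|+o_2$ and $|x_2|=O(\beta)$. Hence $t=O(\varepsilon^2)\beta$. After each step, including any perturbation, we therefore have $x_2\le O(\varepsilon^3)\beta$.

It follows that the sum $S$ of the steps taken so far from this cell satisfies

$$\rho\varepsilon^{-2}S\le g+O(\varepsilon)\beta .$$

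Thus $x_1\ge(1-1/\rho)g-O(\varepsilon)\beta>0$, while $x_3$ stays negative. The run can leave only for the cell $(+,+,-)$. If it does, then $\rho\varepsilon^{-2}S=g+O(\varepsilon)\beta$, and it arrives with

$$x_1=\xi:=(1-1/\rho)g+O(\varepsilon)\beta,\qquad0<x_2=O(\varepsilon^3)\beta,\qquad x_3=-(g-\hat\beta)+O(\varepsilon)\beta .$$

*Cell $(+,+,-)$.* A step $t$, including any perturbation, changes $(x_1,x_2,x_3)$ by $\simeq t(-\varepsilon^{-2},\rho,-\rho\varepsilon^{-2})$. Only $x_1$ can change sign. By (A.3), an accepted step has

$$o_1<t/w_1\simeq\varepsilon|\Delta_1|t\le\varepsilon(x_1+o_1),$$

so $o_1<2\varepsilon\xi$. The steps taken from this cell thus sum to at most $(1+O(\varepsilon))\varepsilon^2\xi$.

If the run leaves the cell, that sum is $\simeq\varepsilon^2\xi$. The new point then has $-2\varepsilon\xi<x_1<0$ and

$$x_2=\varepsilon^2\big((\rho-1)g+O(\varepsilon)\beta\big),\qquad-x_3=\beta_{\rm new}:=\rho g-\hat\beta+O(\varepsilon)\beta.\tag{A.7}$$

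The difference $\beta_{\rm new}-(\rho-1)g=g-\hat\beta+O(\varepsilon)\beta$ is at least a positive constant times $\beta$. Hence $x_2<\varepsilon^2\beta_{\rm new}$ and $\xi<\beta_{\rm new}$. The new point lies in $\Omega$.

So a round either returns to $\Omega$ or stays forever in one of the last two cells. In both cases its steps sum to $O(\beta)$.

**Step 3: The steps are summable.** Index the quantities of round $n=0,1,\dots$ by $n$. By (A.4), $\kappa\beta_n\ge(1-O(\varepsilon))f_n$. Together with (A.5), (A.6) and (A.2), this gives

$$g_n\le(\kappa-1+O(\varepsilon))f_n<f_n/\theta .$$

By (A.6), $\kappa\hat\beta_n\ge(1-O(\varepsilon))g_n$. Together with (A.7), (A.4) and (A.2), this gives

$$f_{n+1}\le(\rho\kappa-1+O(\varepsilon))g_n<g_n/\theta .$$

All these steps are powers of $\theta$. Therefore

$$f_0\ge g_0\ge f_1\ge g_1\ge\cdots.\tag{A.8}$$

In particular, $\beta_{n+1}=O(g_n)=O(\beta_0)$. The smallness required in Step 2 thus propagates from round to round.

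Next, (A.5) and (A.7) give $\beta_{n+1}-\beta_n=(\rho+O(\varepsilon))g_n-f_n$. Summing over the completed rounds $0,\dots,m$ and using (A.8), we obtain

$$(\rho-1-O(\varepsilon))\sum_{n\le m}g_n\le\beta_{m+1}+f_0=O(\beta_0).$$

Hence all steps taken before the run leaves $\mathcal V$, including a step that would leave it, sum to $O(\beta_0)$.

A step $t$ moves the iterate by at most $\Gamma t$, with $\Gamma$ uniform on $\mathcal U\times\mathcal V$. Consequently there is a smaller open ball $\mathcal V_0$ about $p$ such that no run from $\Omega\cap\mathcal V_0$ leaves $\mathcal V$. Since $\|F\|\ge1$ on $\mathcal V$, such a run is infinite. Its steps are summable, so it converges, and $\|F\|\ge1$ at the limit.

The set $\mathcal U\times(\Omega\cap\mathcal V_0)$ is open and non-empty, and it does not depend on $\theta\in[\theta_0,\theta_1]$. ∎

## References

Armijo, N. F., Bello-Cruz, Y., and Haeser, G. On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945, 2023.

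Asl, A. and Overton, M. L. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, 35, 2020.

Ben Gharbia, I. and Gilbert, J. C. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.

Brugnano, L. and Casulli, V. Iterative solution of piecewise linear systems. *SIAM Journal on Scientific Computing*, 30:463–472, 2008.

Dussault, J.-P., Frappier, M., and Gilbert, J. C. A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. *EURO Journal on Computational Optimization*, 7, 2019.

Dussault, J.-P., Frappier, M., and Gilbert, J. C. Polyhedral Newton-min algorithms for complementarity problems. Optimization Online preprint, 2023.

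Falconer, K. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, second edition, 2003.

Fischer, A. and Kanzow, C. On finite termination of an iterative method for linear complementarity problems. *Mathematical Programming*, 74:279–292, 1996.

Harker, P. T. and Pang, J.-S. A damped Newton method for the linear complementarity problem. In *Computational Solution of Nonlinear Systems of Equations*, Lectures in Applied Mathematics 26. AMS, 1990.

Horn, R. A. and Johnson, C. R. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

Kalle, C., Kong, D., Langeveld, N., and Li, W. The β-transformation with a hole at 0. *Ergodic Theory and Dynamical Systems*, 40, 2020.

Nilsson, J. *On Numbers Badly Approximable by q-adic Rationals*. PhD thesis, Lund University, 2007.

Pang, J.-S. Newton's method for B-differentiable equations. *Mathematics of Operations Research*, 15:311–341, 1990.

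Parry, W. On the β-expansions of real numbers. *Acta Mathematica Academiae Scientiarum Hungaricae*, 11:401–416, 1960.

Qi, L. Convergence analysis of some algorithms for solving nonsmooth equations. *Mathematics of Operations Research*, 18:227–244, 1993.

Ralph, D. Global convergence of damped Newton's method for nonsmooth equations via the path search. *Mathematics of Operations Research*, 19:352–389, 1994.

Urbański, M. On Hausdorff dimension of invariant sets for expanding maps of a circle. *Ergodic Theory and Dynamical Systems*, 6:295–309, 1986.

Yuan, X.-T. and Yan, S. Non-degenerate piecewise linear systems: a finite Newton algorithm and applications in machine learning. *Neural Computation*, 24, 2012.
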